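# Planted vertex cover problem with soft constraints and an isolated critical point on its phase boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Zhou found by the cavity method that the planted vertex cover problem on regular random graphs, with degree $K$ and inter-group degree $K_{\rm ba}<K$, orders discontinuously. We ask whether the discontinuity can be avoided when an uncovered edge costs an adjustable penalty, and we obtain rigorous answers. Within an explicit replica-symmetric region of the temperature–penalty plane, the magnetization jumps at every boundary point of the paramagnetic phase, with at most one exception. The exceptional point exists if and only if $K_{\rm ba}^2>4(K-1)$ and $(K,K_{\rm ba})\neq(7,5)$. It lies at penalty $2/K$, and three coexistence lines end there. If $K_{\rm ba}^2\ge\frac92(K-1)$, the whole high-temperature phase lies inside the region. The exceptional point is then its only continuous exit, and the hard-constraint transition is indeed discontinuous. If $K_{\rm ba}\ge(2+\varepsilon)\sqrt K$ and $K_{\rm ba}/K$ is small, a path through this point carries the magnetization continuously from zero to nearly one.

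## I. INTRODUCTION

Many planted optimization problems on sparse random graphs have a discontinuous transition between a paramagnetic phase and a phase that reveals the planted solution. The associated free energy barrier drives local search out of equilibrium [1]. Fan and Zhou [2] found this behavior, by the cavity method, in a system with binary spins and two-body interactions: a vertex cover planted in a $K$-regular random graph, each cover vertex having $K_{\rm ba}$ neighbors outside the cover. They left open whether the order of the transition changes when the edge constraints are replaced by finite penalties, as in Ref. [3].

A finite penalty is a second control parameter, and it can be varied during cooling. In the present work we therefore ask: *is there any cooling path along which the planted order appears continuously?*

We first work in an explicit region $\mathcal R$ of the parameter plane, where a second moment calculation validates the paramagnetic solution. In $\mathcal R$ at most one boundary point of the paramagnetic phase is continuous. It exists precisely when
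$$K_{\rm ba}^2>4(K-1),\qquad (K,K_{\rm ba})\ne(7,5)$$
(Theorem 1). It is a Landau point, where paramagnetic, ferromagnetic and anti-ferromagnetic equilibrium phases meet (Theorem 2). Its penalty is $2/K$ per uncovered edge, far too small to enforce the constraints.

For $K_{\rm ba}^2\ge\frac92(K-1)$ we show that the high-temperature phase cannot leave $\mathcal R$, so every cooling path that orders either jumps or passes through the Landau point (Theorem 3). This proves the discontinuity predicted in Ref. [2] for these ensembles, including its example $K=10$, $K_{\rm ba}=7$. For $K_{\rm ba}\ge(2+\varepsilon)\sqrt K$ and small $K_{\rm ba}/K$, the continuous path extends to nearly perfect order (Theorem 4).

The mechanism is Landau's [4]. Regularity removes the linear term from the expansion of the free energy in the magnetization, and a continuous transition then requires the quadratic and cubic terms to vanish together. Related cavity expansions classify transitions in Bayesian inference [5]. The value $K_{\rm ba}^2=4(K-1)$, which separates the landscape types of Ref. [2], is the spectral threshold of equitable block models [6,7].

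Rigorous results on anti-ferromagnets are known for bipartite regular graphs, which is the excluded case $K_{\rm ba}=K$ [8,9], and for unplanted regular graphs [10]. Discontinuous transitions have been proved for ferromagnetic Potts models on random regular graphs [11], and for the onset of Gibbs non-uniqueness of the hard-core model on biregular trees [12]. These works do not cover the frustrated planted ensemble, for which we know of no earlier rigorous result on the order of the transition.

We define the model in Sec. II and justify its mean field theory in Sec. III. Section IV contains the local stability analysis. The four theorems are stated and proved in Secs. V–VII, and we conclude in Sec. VIII.

## II. PLANTED VERTEX COVER PROBLEM WITH SOFT CONSTRAINTS

Write $b=K_{\rm ba}$ and $r=b/K$, with $2\le b<K$. The $N$ vertices form groups $A$ and $B$, of sizes $rN_{\rm b}$ and $N_{\rm b}$. A vertex of $A$ has $K$ neighbors, all in $B$. A vertex of $B$ has $b$ neighbors in $A$ and $K-b$ in $B$. The graph is uniformly random among simple graphs with these degrees, and $B$ is the planted cover. Limits are taken as $N\to\infty$ with $K$ and $b$ fixed.

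Let $\sigma_i=1$ if vertex $i$ is empty and $\sigma_i=0$ if it is occupied. Each occupied vertex has weight $e^{-\beta}$ and each uncovered edge has weight $e^{-\gamma}$, so the penalty is $\gamma/\beta$. Up to a constant factor,
$$Z=\sum_{\sigma}\prod_i e^{\beta\sigma_i}\prod_{(i,j)}(1-\theta\sigma_i\sigma_j),\qquad \theta=1-e^{-\gamma}.\tag{1}$$
The parameter plane is $\{\beta\in\mathbb R,\ 0\le\theta\le1\}$. The *hard line* $\theta=1$ is the model of Ref. [2]. For finite $\gamma$, flipping all spins maps $\beta$ to $K\gamma-\beta$. We call $\beta=K\gamma/2$ the *symmetric line*.

Let $x$ and $y$ be the fractions of empty vertices in $A$ and $B$. The magnetization is $m=x-y$, and the planted cover has $m=1$. With probability taken over both the graph and the Gibbs measure, define
$$\bar m=\inf\{\varepsilon>0:\ \Pr(|m|>\varepsilon)\to0\}.$$
The *paramagnetic phase* $\mathcal P$ is the set of parameters with $\bar m=0$. A boundary point of $\mathcal P$ is a *continuous point* if $\bar m$ is continuous there. It is a *jump point* if, for some $\delta>0$, $\bar m$ takes no value in $(0,\delta)$ in a neighborhood of it.

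## III. MEAN FIELD THEORY

### A. The free energy functional

Let $H$ be the binary entropy, $D(\cdot\|\cdot)$ the relative entropy, and $v_x=x(1-x)$. Set
$$e(x,y)=\max_\pi\,[-\gamma\pi(1,1)-I(\pi)],$$
where $\pi$ runs over laws on $\{0,1\}^2$ with means $x,y$, and $I$ is the mutual information. The maximizer $\pi_{xy}$ satisfies $\pi(1,1)\pi(0,0)=e^{-\gamma}\pi(1,0)\pi(0,1)$. Denote its correlation coefficient by $-t_{xy}$. For equal means this relation reads
$$t_{yy}/(1+t_{yy})^2=\theta v_y.\tag{2}$$
The Bethe functional per vertex of $B$ is
$$\Phi(x,y)=r[H(x)+\beta x]+H(y)+\beta y+b\,e(x,y)+\frac{K-b}{2}\,e(y,y).\tag{3}$$
It is jointly upper semicontinuous in $(x,y,\beta,\theta)$. On the hard line it may equal $-\infty$.

We also need
$$S(x)=\frac{2}{1-2x}\ln\frac{1-x}{x},\qquad \kappa(x)=v_xS(x).$$
Their power series in $1-2x$ show that on $(0,\frac12]$ the function $S$ decreases to $4$ and $\kappa$ increases to $1$.

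Call an interior point $(x,y)$ of the set $\{\Phi>-\infty\}$ *good* if
$$(K-b)\,t_{yy}^2+\frac{Kb\,t_{xy}^4}{\kappa(x)}\le\kappa(y).\tag{4}$$
A point $(1,y)$ of that set is good if (4) holds without its second term, and $(1,0)$ is always good. Let $Z(x,y)$ be the part of $Z$ with fractions $x,y$, rounded if necessary.

**Lemma 1.** *With probability tending to one, $\ln Z(x,y)\le N_{\rm b}\Phi(x,y)+o(N)$ uniformly over all attainable $(x,y)$. For each good point, $\ln Z\ge N_{\rm b}\Phi(x,y)-o(N)$ with probability tending to one. For finite $\gamma$ this lower bound also holds for $\ln Z(x,y)$.*

The proof is in the Appendix. In particular, if a global maximizer of $\Phi$ is good, the Bethe free energy is exact and $(x,y)$ concentrates on the set of global maximizers.

### B. The disordered symmetric (DS) fixed point

The function $-e(x,y)-H(x)-H(y)$ is the Legendre transform of the log-partition function of one edge in external fields. Its Hessian is therefore the inverse covariance matrix of $\pi_{xy}$. Hence
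$$\partial_y^2e(x,y)\le0,\qquad \frac{d^2}{dy^2}e(y,y)=\frac{2}{v_y}-\frac{2}{v_y(1-t_{yy})}\le0.\tag{5}$$
So $\Phi$ is strictly concave in $y$, and also along the diagonal. Its diagonal maximizer $(p,p)$ is interior. By the symmetry of $e$ it is a critical point of $\Phi$, the DS fixed point.

Put $t=t_{pp}$. Both $p$ and $t$ are continuous in the parameters, and $p=\frac12$ exactly on the symmetric line, where $t=\tanh(\gamma/4)$. Since $\pi_{pp}(1,1)\ge0$, we have $t\le p/(1-p)$. On the hard line equality holds and $e^\beta=t/(1-t)^K$.

Define
$$\mathcal R=\{Kt^2<\kappa(p)\}.\tag{6}$$
In $\mathcal R$, inequality (4) is strict at $(p,p)$, so all nearby $(x,y)$ are good. On the symmetric line $\mathcal R$ is given by $Kt^2<1$, close to the spin glass point $(K-1)t^2=1$. On the hard line it extends to $\beta\approx1.97$ for $K=10$ and to $\beta\approx1.86$ for $K=5$. It thus contains all four canonical transition points reported in Ref. [2].

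Write $D(x)=D(x\|p)$, and let $E(x,y)$ be the minimum of $D(\pi\|\pi_{pp})$ over laws with means $x,y$. Then $\Delta=\Phi(x,y)-\Phi(p,p)$ satisfies
$$\Delta=(K-1)[rD(x)+D(y)]-bE(x,y)-\frac{K-b}{2}E(y,y).\tag{7}$$
Indeed, the two sides differ by an affine function, and both vanish to first order at $(p,p)$.

### C. Two criteria

**Lemma 2.** *(i) At a point of $\mathcal R$ where the Hessian of $\Phi$ at $(p,p)$ is negative definite, there are $\delta>0$ and a neighborhood in which $\bar m\notin(0,\delta)$.*

*(ii) A point of the parameter plane at which some good $(x,y)$ has $\Delta>0$ lies outside the closure $\overline{\mathcal P}$.*

*Proof.* (i) For nearby parameters, $\Phi$ is strictly concave on a fixed disc containing the DS point. On the rest of the diagonal it is uniformly below its DS value. By upper semicontinuity, the DS point is then the only maximizer in a fixed strip $|x-y|\le\delta$. It is good, so Lemma 1 gives $\Pr(\varepsilon\le|m|\le\delta)\to0$ for every $\varepsilon>0$.

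(ii) We have $|\partial_\beta\ln Z|\le N$. Occupying one endpoint of an uncovered edge gives $|\partial_\theta\ln Z|\le e^\beta KN/2$. Let $\Phi_0$ be the DS value at the given point and $\Delta_0>0$ the given excess. For nearby parameters, Lemma 1 and these bounds give $\ln Z\ge N_{\rm b}(\Phi_0+2\Delta_0/3)$ with probability tending to one. Upper semicontinuity gives $\Phi\le\Phi_0+\Delta_0/3$ on a fixed strip $|x-y|\le\delta$. Thus $\bar m\ge\delta$ nearby. ∎

## IV. LOCAL STABILITY ANALYSIS

Use the standardized variables $X=(x-p)/\sqrt{v_p}$ and $Y=(y-p)/\sqrt{v_p}$, and put $s=(1-2p)/\sqrt{v_p}$. Then $E$ is the Legendre transform of the cumulant generating function $\psi(\ell_1,\ell_2)$ of two standardized spins under $\pi_{pp}$. Their covariance matrix $C$ has diagonal entries $1$ and off-diagonal entries $-t$.

Write $(X,Y)=\xi_0(1,1)+\xi_1(1,-r)$. The quadratic part of (7) is
$$-\frac{1+r}{2(1-t^2)}\Big\{[1+Kt+(K-1)t^2]\,\xi_0^2+r[1-bt+(K-1)t^2]\,\xi_1^2\Big\}.\tag{8}$$
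The brackets are eigenvalues of the Bethe Hessian [13]. If $b^2\le4(K-1)$, the form (8) is negative definite throughout $\mathcal R$, because $t<1/\sqrt K$ there.

Now let $b^2>4(K-1)$, and let $\mu>\nu$ be the roots of $z^2-bz+K-1$. With $\omega=\mu-1$,
$$b=\mu+\nu,\qquad K=\mu\nu+1,\qquad K-b=\omega(\nu-1).\tag{9}$$
Thus $\nu>1$. The discriminant is a positive integer, so $\mu\ge\nu+1$ and $\nu<\sqrt K<\mu$. The second bracket in (8) equals $(1-\mu t)(1-\nu t)$. Within $\mathcal R$, the DS point is therefore a nondegenerate maximum for $t<1/\mu$ and a saddle for $t>1/\mu$. On the hard line, $t=1/\mu$ is the point $\beta_{\rm pf}$ of Ref. [2].

At $t=1/\mu$ we expand along the null direction $(X,Y)=\zeta\,(\omega/\mu)(K,-b)$. The linearized fields $\ell$, obtained by applying $C^{-1}$ to the two means of an edge, are $\zeta\omega(\nu,-1)$ on an inter-group edge and $-\zeta b(1,1)$ on an edge inside $B$.

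The cubic term of a Legendre transform is $-\psi_3(\ell)$, where $\psi_3$ is the cubic term of $\psi$. Here
$$\psi_3=\frac s6\,[\ell_1^3+\ell_2^3-3t\ell_1\ell_2(\ell_1+\ell_2)],$$
and the cubic term of $D$ is $-sX^3/6$. By (7) and (9), the coefficient of $\zeta^3$ in $\Delta$ is
$$\begin{aligned}C_3&=\frac{sb}{6}\Big\{-\frac{\nu\omega^3}{\mu^2}(K^2-b^2)+\omega^3\Big[\nu^3-1+\frac{3\nu(\nu-1)}{\mu}\Big]-(K-b)b^2\Big(1-\frac3\mu\Big)\Big\}\\
&=\frac{s\,b\,(K-b)(\mu+1)(b^2+\nu\omega^2)}{6\mu^2}.\end{aligned}\tag{10}$$
It vanishes only on the symmetric line.

On that line $\psi=\ln(\cosh\ell_1\cosh\ell_2-t\sinh\ell_1\sinh\ell_2)$ is even. The quartic terms of $D$ and $E$ are then $X^4/12$ and
$$-\psi_4(\ell)=\tfrac1{12}[\ell_1^4+\ell_2^4-4t\ell_1\ell_2(\ell_1^2+\ell_2^2)+6t^2\ell_1^2\ell_2^2].$$
The coefficient of $\zeta^4$ in $\Delta$ is
$$\begin{aligned}C_4&=\frac b{12}\Big\{\frac{\nu\omega^4}{\mu^3}(K^3+b^3)-\omega^4\Big[\nu^4+1+\frac{4\nu(\nu^2+1)}{\mu}+\frac{6\nu^2}{\mu^2}\Big]-(K-b)b^3\frac{\omega(\mu-3)}{\mu^2}\Big\}\\
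&=\frac{b\,\omega^2(\mu+1)}{12\mu^3}\,\big[(\nu-1)b^3-\nu(\nu^2+1)\omega^3\big].\end{aligned}\tag{11}$$
For $(K,b)=(7,5)$ we have $(\mu,\nu)=(3,2)$. The last bracket is $125-80$, so $C_4>0$.

## V. THE ORDER OF THE PHASE TRANSITION

**Theorem 1.** *Let $2\le b<K$.*

*(a) If $b^2\le4(K-1)$ or $(K,b)=(7,5)$, every boundary point of $\mathcal P$ in $\mathcal R$ is a jump point.*

*(b) In all other cases the Landau point*
$$\gamma_L=2\ln\frac{\mu+1}{\mu-1},\qquad \beta_L=\frac K2\,\gamma_L$$
*lies in $\mathcal R$ and is a continuous point. The segment joining it to the origin lies in $\mathcal P$. Every other boundary point of $\mathcal P$ in $\mathcal R$ is a jump point.*

For $(K,b)=(10,7)$ the Landau point is $(\beta_L,\gamma_L)\approx(3.817,\,0.763)$. The other ensembles of Ref. [2], namely $(10,5)$, $(10,6)$ and $(5,4)$, fall under (a).

### A. The symmetric line

The local expansion does not exclude a distant maximum of $\Phi$ that preempts the Landau point. The next lemma does.

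**Lemma 3.** *In case (b), $C_4<0$. On the symmetric line with $t\le1/\mu$, the DS point is the only global maximizer of $\Phi$.*

*Proof. Step 1: an inequality for the degrees.* With $k=\omega/b$, we claim that
$$\Big(1-\frac{3}{2\mu^2}\Big)k^3>\frac{\nu-1}{\nu(1+\nu^2)}.\tag{12}$$
By (11) this implies $C_4<0$. The right side is below $1/9$, since $\nu^3-8\nu+9>0$ for $\nu>0$. Also $b^2>4(K-1)\ge4b$, so $b\ge5$. The discriminant $(\mu-\nu)^2$ is $0$ or $1$ modulo $4$, which leaves three cases.

- If $b=5$, then $K=6$ and $\mu=(5+\sqrt5)/2$. The left side of (12) exceeds $0.12$.
- If $b\ge6$ and $\mu-\nu\ge2$, then $\mu\ge4$ and $k\ge\frac12$. The left side is at least $29/256>1/9$.
- If $b\ge6$ and $\mu-\nu=1$, then $\nu\ge3$ is an integer, $\mu\ge4$ and $k\ge\frac37$. The left side exceeds $0.07$ and the right side is at most $1/15$.

*Step 2: the fixed-point equations.* The case $t=0$ is trivial, so let $\lambda=\mu t\in(0,1]$. For finite $\gamma$ the function $e$ is Lipschitz, so every maximizer of $\Phi$ is interior. At a maximizer, let $(z,-u)$ and $(-w,-w)$ be the fields conjugate to $(X,Y)$ and $(Y,Y)$. With $f(u)=\operatorname{artanh}(t\tanh u)$,
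$$\operatorname{artanh}X=z+f(u),\qquad -\operatorname{artanh}Y=u+f(z)=w-f(w).$$
Stationarity of (7) becomes
$$z=(K-1)f(u),\qquad bu=(b-1)w-(K-1)f(w),\qquad bf(z)=w+(K-b-1)f(w).\tag{13}$$
If $w=0$ we obtain the DS point. Otherwise we may assume $w>0$ by symmetry.

Define $\delta\in(0,1)$ by $w^2/3=\delta/(1-\delta)$. Since $\tanh w\ge w/(1+w^2/3)$ and $f'\le t$, we have $t(1-\delta)w\le f(w)\le tw$. Put
$$P=1+\frac{K-b-1}{\mu}=\frac{\nu\omega}{\mu},\qquad \epsilon_1=1-\frac1P\in[0,1),\qquad \epsilon_2=\frac\nu\omega\le1.$$
The last two equations of (13) give
$$f(z)\ge\frac wb\,[1+(P-1)\lambda(1-\delta)]\ge\frac{\lambda\nu}{\mu}\,kw\,(1-\epsilon_1\delta),\tag{14}$$
$$0<u\le kw\,[1+\epsilon_2-\epsilon_2\lambda(1-\delta)]\le\frac{kw}{\lambda}\,(1+\epsilon_2\delta).\tag{15}$$
The last step holds because $\lambda[1+\epsilon_2-\epsilon_2\lambda(1-\delta)]$ increases for $\lambda\in[0,1]$.

*Step 3: there is no solution with $w>0$.* From $f\le\sinh f$ and $\coth^2u\ge u^{-2}+\frac23$ we get, for all $u>0$,
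$$\frac{t^2}{f(u)^2}\ge\frac1{u^2}+\frac23-\frac1{\mu^2}.$$
Apply this at $z=(K-1)f(u)$ and then at $u$:
$$\frac{(K-1)^2t^4}{f(z)^2}\ge\frac1{u^2}+\Big(\frac23-\frac1{\mu^2}\Big)(1+\lambda^2\nu^2).$$
Now insert (14) and (15), and use $(K-1)t^2=\lambda^2\nu/\mu$ and $1+\lambda^2\nu^2\ge\lambda^2(1+\nu^2)$. With $\Lambda=(2-3/\mu^2)k^2(1+\nu^2)$, the result is
$$\Lambda\le\frac{1-\delta}{\delta}\Big[\frac1{(1-\epsilon_1\delta)^2}-\frac1{(1+\epsilon_2\delta)^2}\Big]\le\frac{\epsilon_1(1-\delta)(2-\epsilon_1\delta)}{(1-\epsilon_1\delta)^2}+2\epsilon_2.\tag{16}$$

Suppose $P\le3$, so that $\epsilon_1\le\frac23$. Then
$$2(1-\epsilon_1\delta)^2-(1-\delta)(2-\epsilon_1\delta)=\delta\,[(1-\delta)(2-3\epsilon_1)+2\delta(1-\epsilon_1)^2]\ge0.$$
Hence $\Lambda\le2(\epsilon_1+\epsilon_2)=2(\nu-1)/(\nu k)$, contradicting (12).

Suppose $P>3$, so that $\nu>3$. Since $(1-\epsilon_1\delta)^2\ge4\epsilon_1(1-\epsilon_1)(1-\delta)$, inequality (16) gives $\Lambda\le P/2+2<\nu/2+2$. If $\mu-\nu\ge2$, then $\Lambda\ge0.45(1+\nu^2)$. If $\mu-\nu=1$, then $\nu\ge4$ and $\Lambda\ge0.33(1+\nu^2)$. Both bounds exceed $\nu/2+2$, again a contradiction. ∎

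### B. Proof of Theorem 1

Take a point of $\overline{\mathcal P}\cap\mathcal R$. All $(x,y)$ near $(p,p)$ are good, so by Lemma 2(ii) the DS point is a local maximum of $\Phi$. If (8) is negative definite and the point lies on the boundary of $\mathcal P$, it is a jump point by Lemma 2(i).

Otherwise $b^2>4(K-1)$ and $t=1/\mu$. Local maximality forces $C_3=0$, hence $p=\frac12$ by (10). It then forces $C_4\le0$, which excludes $(7,5)$. Only the Landau point of case (b) remains.

That point and the segment leading to it lie in $\mathcal R$, since $K<\mu^2$. By Lemmas 1 and 3 they lie in $\mathcal P$. Points just beyond it have $t>1/\mu$ and lie outside $\mathcal P$, so it is a boundary point. As the parameters approach it, all global maximizers of $\Phi$ tend to $(\frac12,\frac12)$ and are good. Therefore $\bar m\to0$. ∎

### C. The neighborhood of the Landau point

Near the Landau point, $s$ and $\tau=t-1/\mu$ are analytic coordinates. The side $s>0$ is $\beta<K\gamma/2$.

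**Theorem 2.** *In case (b), for parameters near the Landau point, $N_{\rm b}^{-1}\ln Z\to\max\Phi$ in probability, and $N_{\rm b}^{-1}\ln Z(x,y)\to\Phi(x,y)$ for $(x,y)$ near $(\frac12,\frac12)$. The global maximizer is unique except on three curves ending at the Landau point. There are constants $c_1,\dots,c_4>0$ such that:*

*(i) Two of the curves, one for each sign of $s$, satisfy $\tau\sim-c_1s^2$. On them $m=0$ coexists with $m\sim c_2s$, across a barrier in $\Phi$ of height $\sim c_3s^4$.*

*(ii) The third is $s=0$, $\tau>0$. On it the phases $m\sim\pm c_4\sqrt\tau$ coexist.*

*The ordered phase has $m>0$ for $s>0$ and $m<0$ for $s<0$.*

*Proof.* The limits follow from Lemmas 1 and 3, which also confine all maximizers to a small neighborhood of $(\frac12,\frac12)$. There we maximize $\Delta$ at fixed $m$, along the nondegenerate direction $(1,1)$. The result is $m^2F(m,s,\tau)$, where $F$ is analytic, $F(0,s,0)=0$, and $F(-m,-s,\tau)=F(m,s,\tau)$. By (8), (10) and (11), its leading terms are
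$$F=a_1\tau+a_3sm-a_4m^2+\cdots,\qquad a_1,a_3,a_4>0.$$
Thus $F$ is strictly concave in $m$. Its maximum is at $m^*\sim a_3s/(2a_4)$ and equals
$$F^*=a_1\tau+\frac{a_3^2s^2}{4a_4}+O(\tau^2+|\tau|s^2+s^4).$$
If $F^*<0$, the only maximizer of $m^2F$ is $m=0$. If $F^*=0$, then $m^2F=-(a_4+o(1))\,m^2(m-m^*)^2$, which gives (i).

If $F^*>0$, the maximizers are nonzero and solve $2F+m\,\partial_mF=0$. The left side is strictly concave in $m$, so there is at most one local maximum of each sign. Finally, $F(m,s,\tau)-F(-m,s,\tau)=(2a_3+o(1))\,sm$. This selects the sign of $m$ when $s\neq0$. For $s=0$ we get $m^2\sim a_1\tau/(2a_4)$, which is (ii). ∎

## VI. THE GRAPH ENSEMBLES WITH $K_{\rm ba}^2\ge\frac92(K-1)$

Theorem 1 leaves open that a path might exit $\mathcal R$ while still paramagnetic. We now exclude this when $b$ exceeds $2\sqrt{K-1}$ by slightly more than six percent.

**Theorem 3.** *Let $b<K$ and $b^2\ge\frac92(K-1)$. The connected component of $\overline{\mathcal P}$ containing the line $\gamma=0$ lies in $\mathcal R$. Hence any path that starts at $\gamma=0$ and leaves $\mathcal P$ first does so at a jump point or at the Landau point. On the hard line, $\beta^*=\inf\{\beta:\bar m>0\}$ is finite, is smaller than $\beta_{\rm pf}$, and is a jump point.*

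In particular, a path that keeps $\gamma\ge\beta$, so that an uncovered edge never costs less than an occupied vertex, can leave the high-temperature phase only by a jump.

*Proof.* The hypothesis means $\mu\ge2\nu$, so $\mu\ge2b/3\ge10/3$. By Sec. V B, $t\le1/\mu$ on $\overline{\mathcal P}\cap\mathcal R$. We show that no point with
$$Kt^2=\kappa(p),\qquad t\le1/\mu\tag{17}$$
lies in $\overline{\mathcal P}$. Then $\overline{\mathcal P}\cap\mathcal R$ is both open and closed in $\overline{\mathcal P}$, which proves the first two claims.

Assume (17), and take $p\le\frac12$ by symmetry. We have
$$\kappa(p)\le\frac K{\mu^2}=\frac\nu\mu+\frac1{\mu^2}\le0.59<\kappa(0.15),$$
so $p<0.15$. We test the points $(1,y)$ with $y\le p$, at which all of $A$ is empty. By (2), both $t_{yy}$ and
$$\frac{t_{yy}^2}{\kappa(y)}=\frac{\theta^2(1+t_{yy})^4v_y}{S(y)}$$
increase with $y$ on $(0,p]$. These points are therefore good whenever $\Phi$ is finite. Integrating (5) twice also gives $E(y,y)\le2D(y)/(1-t)$.

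Let $p'=p-t(1-p)$, the probability under $\pi_{pp}$ that a neighbor of an empty vertex is empty. Then $E(1,y)=\ln(1/p)+D(y\|p')$. By (9) and $t\le1/\mu$,
$$K-1-\frac{K-b}{1-t}\ge\mu\ge\frac{2b}3.$$
Equation (7) now gives
$$\Delta(1,y)\ge-r\ln\frac1p+\frac{2b}{3}\,[D(y)-2D(y\|p')].$$

Choose $y$ with $(y,1-y)$ proportional to $\big(p'^2/p,\ (1-p')^2/(1-p)\big)$. Then $y\le p$, and the bracket equals $\ln(1+\chi)$, where $\chi=t^2(1-p)/p\le t\le0.3$. Thus $\ln(1+\chi)\ge0.85\chi$. By (17),
$$K\chi=(1-p)^2S(p)\ge2\ln\frac{1-p}{p}.$$
It follows that
$$\frac{\Delta(1,y)}{r}\ge\frac{17}{15}\ln\frac{1-p}{p}-\ln\frac1p=\frac1{15}\ln\frac{(1-p)^{17}}{p^2}>0,$$
since $p<0.15$. Lemma 2(ii) puts the point outside $\overline{\mathcal P}$.

On the hard line, as $\beta\to-\infty$ all maximizers of $\Phi$ approach $(0,0)$. Near that corner $t_{xy}$ and $t_{yy}$ are small, so $\Phi$ is strictly concave. Hence all sufficiently negative $\beta$ lie in $\mathcal P\cap\mathcal R$. By connectedness the hard line stays in $\overline{\mathcal P}\cap\mathcal R$ up to and including $\beta^*$. Since $p\ne\frac12$ there, Sec. V B gives $t<1/\mu$. So $\beta^*<\beta_{\rm pf}$, and it is a jump point. ∎

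## VII. A CONTINUOUS PATH TO THE PLANTED PHASE

For large degrees we can follow the ordered phase far beyond the Landau point.

**Theorem 4.** *For each $\varepsilon\in(0,\frac12)$ there is $r_0>0$ with the following property. If $(2+\varepsilon)\sqrt K\le b\le r_0K$, there is a path from the origin through the Landau point along which $(x,y)$ concentrates at a single value, up to the spin flip on the symmetric line. This value varies continuously, and at the end of the path $x>1-\varepsilon$ and $y<\varepsilon$.*

*Proof.* Let $r\to0$, which forces $b\to\infty$. Put $\eta=K/b^2\le(2+\varepsilon)^{-2}<\frac14$ and $\gamma=g/b$, and use $(p,g)$ as parameters. The first leg of the path is $p=\frac12$, $0\le g\le8$. The second is $g=2S(p)$, with $p$ decreasing from $\frac12$ to $\varepsilon$. Lemma 3 covers the first leg up to the Landau point, where $g\ge4$. We may thus work in the compact range $\varepsilon\le p\le1-\varepsilon$, $4\le g\le2S(\varepsilon)$.

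The number $-\partial_\gamma e=\pi_{xy}(1,1)$ solves $\pi=xy-\theta(x-\pi)(y-\pi)$. So $e$ is analytic near $\gamma=0$, uniformly on the closed square, and
$$e=-\gamma xy+\tfrac12\gamma^2v_xv_y+O(\gamma^3).$$
Put $y=p+rV$ and subtract the tangent plane at $(p,p)$ from each term of (3). For $x\in[0,1]$ and $|V|\le2$,
$$\frac\Delta r=-D(x)-g(x-p)V-\frac g2V^2-\frac{\eta g^2v_p}{2}(x-p)^2+o(1).$$
The error tends to zero together with each of its derivatives in $(x,V,p)$. Since $\Phi$ is strictly concave in $y$, the implicit function theorem gives
$$U(x):=\max_y\frac\Delta r=-D(x)+\frac\Gamma2(x-p)^2+R(x,p),\qquad \Gamma=g-\eta g^2v_p.\tag{18}$$
Here $R\to0$ in $C^4$, $R(1-x,1-p)=R(x,p)$, and the maximum is at $V=p-x+o(1)$.

Maximizers of $U$ stay away from $0$ and $1$. At them the second term of (4) is $O(1/b)$. Since $g\le2S(p)$ on the path,
$$\frac{Kt_{yy}^2}{\kappa(y)}\le4\eta\,\kappa(p)+o(1)<1.$$
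They are therefore good. It remains to prove uniqueness, which implies continuity by compactness.

On the first leg, $U$ is even about $\frac12$. Since $D'''(x)\ge32(x-\frac12)$ and $R'''=o(1)(x-\frac12)$, the derivative $U'$ is strictly concave on $(\frac12,1)$. It vanishes at $\frac12$, so $U$ has exactly one maximizer in $[\frac12,1]$. At $g=8$ we have $\Gamma=8-16\eta>4$, so this leg does pass the Landau point.

On the second leg, $\Gamma-S(p)=S(p)[1-4\eta\kappa(p)]$ is bounded below by a positive constant. Up to a constant, $U-R$ is the Curie–Weiss function
$$H(x)+\frac\Gamma2\Big(x-\frac12\Big)^2+[\Gamma-S(p)]\Big(\frac12-p\Big)\Big(x-\frac12\Big).$$
The symmetry of $R$ gives $R(x,p)-R(1-x,p)=o(1)(\frac12-p)(x-\frac12)$. Hence $U(x)>U(1-x)$ when $x>\frac12>p$.

On $[\frac12,1]$ the Curie–Weiss function has a unique maximizer, uniformly nondegenerate and interior, so $U$ does too. At $p=\varepsilon$ its derivative at $x=1-p$ is $[\Gamma-S(p)](1-2p)>0$. The maximizer thus has $x>1-\varepsilon$, and $V<0$ gives $y<\varepsilon$. ∎

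## VIII. CONCLUSION AND OUTLOOK

Within $\mathcal R$, softening the constraints leaves the transition of the planted vertex cover problem discontinuous everywhere except at one possible point. The condition $K_{\rm ba}^2>4(K-1)$ decides whether that point exists, with the single exception $K=7$, $K_{\rm ba}=5$. For $K_{\rm ba}^2\ge\frac92(K-1)$ it is the only continuous exit from the high-temperature phase.

Our results concern equilibrium, and we have not bounded the running time of annealing along the continuous path. Away from the Landau point we have proved that the magnetization jumps, but Lemma 1 places the jump at its cavity value only where the competing maximizer satisfies (4). For $K_{\rm ba}^2<\frac92(K-1)$ we have not excluded continuous ordering outside $\mathcal R$, for example from a spin glass phase.

## APPENDIX: PROOF OF LEMMA 1

Generate the graph from a uniform bijection between inter-group half-edges and an independent uniform pairing of the remaining half-edges of $B$. The result is simple with probability bounded away from zero, and is then uniform [14]. It suffices to work in this model.

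Consider either matching, with $M$ edges. Suppose the half-edges on its two sides carry labels with empirical laws $Q,Q'$. By Stirling's formula, an attainable empirical law $\Pi$ of the edge labels has probability
$$\exp[-M\,D(\Pi\|Q\otimes Q')+O(\ln N)].$$
For the pairing, $Q=Q'$ and $\Pi$ is symmetric. There are polynomially many such laws, so $\mathbb EZ(x,y)\le e^{N_{\rm b}\Phi(x,y)+O(\ln N)}$. At a good point, equality holds up to a factor $e^{o(N)}$. Markov's inequality and a union bound give the first claim.

For the second moment, take two configurations with fractions $(x,y)$. Let $Q_{\rm a},Q_{\rm b}$ be their joint laws on the two groups, with correlation coefficients $q_{\rm a},q_{\rm b}$. We use the inequality [15]
$$D(x'\|x)\ge\tfrac12S(x)(x'-x)^2\qquad(0\le x'\le1,\ 0<x<1).$$
Applied to the conditional laws, it gives $I(Q_{\rm a})\ge\frac12\kappa(x)q_{\rm a}^2$ and $I(Q_{\rm b})\ge\frac12\kappa(y)q_{\rm b}^2$.

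The density of $\pi_{xy}$ with respect to the product of its marginals is $W=1-t_{xy}\hat\sigma\hat\sigma'$, where hats denote standardized spins. On allowed pairs, $\ln(1-\theta\sigma\sigma')-\ln W$ is a sum of one-spin functions. Its mean under any allowed law with means $x,y$ is therefore the same, namely $e(x,y)$.

Replace each edge weight by $W$ and then drop the marginal constraints on $\Pi$, a relaxation also used in Ref. [16]. By the Gibbs variational principle, the exponent per inter-group edge is at most
$$2e(x,y)+\ln\mathbb E_{Q_{\rm a}\otimes Q_{\rm b}}[W\otimes W]=2e(x,y)+\ln(1+t_{xy}^2q_{\rm a}q_{\rm b}).$$
The edges inside $B$ are treated in the same way. Hence
$$\frac1{N_{\rm b}}\ln\frac{\mathbb E[Z(x,y)^2]}{[\mathbb EZ(x,y)]^2}\le\max_{q_{\rm a},q_{\rm b}}\Big[-\frac{r\kappa(x)}2q_{\rm a}^2+b\,t_{xy}^2q_{\rm a}q_{\rm b}-\frac{\kappa(y)-(K-b)t_{yy}^2}{2}q_{\rm b}^2\Big]+o(1).$$
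By (4) the maximum is zero. If $x=1$, the terms containing $q_{\rm a}$ are absent, and the case $(1,0)$ is trivial. The Paley–Zygmund inequality now gives $Z(x,y)\ge\frac12\mathbb EZ(x,y)$ with probability at least $e^{-o(N)}$.

We finish with Frieze's concentration argument [17]. Deleting an edge changes $\ln Z$ by at most $\ln(1+e^\beta)$, so switching two edges changes it by a bounded amount. Azuma's inequality for random matchings [14] gives
$$\Pr(|\ln Z-\mathbb E\ln Z|>\varepsilon N)\le2e^{-c\varepsilon^2N}$$
for some $c>0$. Since $Z\ge Z(x,y)$, the two estimates imply $\ln Z\ge N_{\rm b}\Phi(x,y)-o(N)$ with probability tending to one. For finite $\gamma$ a switch changes $\ln Z(x,y)$ by at most $2\gamma$, so the same argument applies to it. ∎
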